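# On the Optimal Efficiency of Bias-Free Gradient Sampling Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized midpoint method uses two gradient evaluations per step and has a biased stationary distribution. We determine the cost of removing such bias completely. Call a gradient-based Markov chain *exact* if it preserves $\pi\propto e^{-f}$ whenever $\nabla f$ is $M$-Lipschitz. Consider strongly convex potentials on $\mathbb R^d$ with condition number $2\le\kappa\le e^d$. The best worst-case spectral gap of an exact chain with at most $k$ gradient evaluations per step is zero for $k=1$, and is of order $\min\{1,k^2/(\kappa d)\}$ for every $k\ge2$. The optimal order is attained by explicit schemes with a constant step-size and no Metropolis filter. Their averages satisfy an unbiased central limit theorem at rate $\sqrt n$ for all square-integrable test functions. In high dimension, integration to relative accuracy $\epsilon$ by the averages of a stationary exact chain takes $\Theta(\sqrt{\kappa d}/\epsilon^2)$ gradient evaluations. All constants are universal.

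## 1 Introduction

Numerical integration against a Gibbs measure is the task of estimating
$$\pi(\varphi)=\int\varphi\,d\pi,\qquad \pi(dx)\propto e^{-f(x)}dx\quad\text{on }\mathbb R^d. \tag{1}$$
Langevin methods do this by averaging $\varphi$ along a Markov chain that accesses $f$ only through $\nabla f$.

The randomized midpoint method [SL19] is one such chain. He, Balasubramanian and Erdogdu [HBE20] studied it as a tool for inference on (1). With a constant step-size, its stationary distribution differs from $\pi$, so confidence intervals eventually miss $\pi(\varphi)$. With decreasing step-sizes, they obtained central limit theorems (CLTs) for general test functions at rates up to $n^{1/3}$, in the framework of [LP02]. Later work sharpened the error bounds and proved lower bounds on the bias of particular midpoint rules [YKD24, CCLZ26b]. This leaves a question about all gradient-based chains: *if each step may evaluate the gradient $k$ times, and no bias is allowed, how efficient can the chain be?*

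The known ways of removing bias do not answer this question. A Metropolis filter needs values of $f$. Multilevel estimators [CLPW23] use arbitrarily small step-sizes. Bernoulli factories [GLR17] use an unbounded random number of evaluations, and so do piecewise deterministic samplers [BVD18, BFR19] run for a fixed time. For the exactly simulated bouncy particle sampler, the known cost from a warm start is $\tilde{\mathcal O}(\sqrt\kappa\,d)$ gradient evaluations in expectation [LL26].

Approximate sampling is much cheaper. High accuracy is possible with $\tilde{\mathcal O}(\kappa^{2/3}d^{1/3})$ queries [CCRZ26], and with $\tilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ queries from a warm start [CCLZ26a]. At fixed $\kappa$ and accuracy, the query complexity lies between $e^{\Omega(\log^{1/3}d)}$ and $d^{o(1)}$ [ZS26, Ope26]. These guarantees allow a nonzero error, whereas a CLT centered at $\pi(\varphi)$ for every $\varphi$ requires exact invariance. We show that exact invariance has a polynomial cost in the dimension, and we determine that cost.

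**Our Contributions.**

1. We determine the optimal spectral gap of an exact chain for every budget $k$ (Theorem 5). For $2\le\kappa\le e^d$, it is
$$0\quad\text{if }k=1,\qquad\qquad \Theta\Big(\min\Big\{1,\frac{k^2}{\kappa d}\Big\}\Big)\quad\text{if }k\ge2.$$
2. We attain this order with an overdamped scheme for $k=2$ and an underdamped scheme for general $k$ (Theorems 1 and 2). Both are ergodic and satisfy an unbiased $\sqrt n$-CLT from every starting point (Theorem 3). We need only two derivatives of $f$, and none of $\varphi$.
3. We prove a speed limit: an exact method moves a distance $\mathcal O(M^{-1/2})$ per gradient evaluation (Theorem 4). The bound allows adaptive evaluations and a random number of them. It shows that $\sqrt{\kappa d}$ evaluations per effective sample is optimal (Theorem 6).

### 1.1 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm under the law in question. The letters $c,C$ denote positive universal constants. Since $\pi$ is the target, the number $3.14159\ldots$ is written $\varpi$. The overdamped Langevin generator is $\mathcal A=\Delta-\nabla f\cdot\nabla$.

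Fix $0<m\le M$ and put $\kappa=M/m$. Let $\mathcal F_M$ be the set of $f\in\mathcal C^2(\mathbb R^d)$ with $-MI_d\preceq D^2f\preceq MI_d$ and $\int e^{-f}<\infty$. Let $\mathcal F_{m,M}$ be the subset on which $D^2f\succeq mI_d$.

**Assumption 1.1.** (a) $f\in\mathcal F_M$. (b) $\operatorname{Var}_\pi\varphi\le\|\nabla\varphi\|^2/m$ for all locally Lipschitz $\varphi\in L^2(\pi)$. (c) $f$ is convex.

Every $f\in\mathcal F_{m,M}$ satisfies all three parts.

A *scheme* receives a point $x\in\mathbb R^d$ and a random seed. It evaluates $\nabla f$ at a finite number $N$ of points and outputs a point of $\mathbb R^d$. Each evaluation point, the decision to stop, and the output are measurable functions of $x$, the seed and the earlier answers. The scheme may depend on $d,m,M$, but has no other access to $f$.

We write $P_f$ for the resulting Markov kernel. A *$k$-gradient scheme* is one with $N\le k$ on every run. A scheme is *exact* on a class of potentials if $\pi P_f=\pi$ for every $f$ in the class.

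For a kernel $P$ preserving $\pi$, define
$$\mathcal E_P(\varphi)=\langle\varphi,(I-P)\varphi\rangle_\pi=\tfrac12\iint(\varphi(x')-\varphi(x))^2P(x,dx')\,\pi(dx),\qquad \operatorname{gap}(P)=\inf_\varphi\frac{\mathcal E_P(\varphi)}{\operatorname{Var}_\pi\varphi}.$$
Reversibility is not assumed. On mean-zero functions, $P$ has norm at least $1-\operatorname{gap}(P)$, and $(I+P)/2$ has norm at most $1-\operatorname{gap}(P)/4$. The optimal gap therefore has the same order as the optimal $L^2$ contraction rate.

## 2 Results for the Overdamped Scheme

We place a segment of length $\ell\le M^{-1/2}$ at random through the current point $x$. The gradient is evaluated at $x$ and at the midpoint of the segment.

Draw independently $u$ uniform on the unit sphere, $\alpha\sim U[0,1]$ and $E\sim\mathrm{Exp}(1)$. Set
$$\begin{gathered}
z=x+(\tfrac12-\alpha)\ell u,\qquad b=u\cdot\nabla f(z),\qquad r=u\cdot\nabla f(x)-b,\\
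[-A,B]=\{t\in[-\alpha\ell,(1-\alpha)\ell]:\ bt\le E\}.
\end{gathered}$$
The next iterate is
$$x'=x+Tu,\qquad T\text{ has density }\ \frac{1+rB}{A+B}\mathbf 1_{[-A,0)}+\frac{1-rA}{A+B}\mathbf 1_{[0,B]}. \tag{ELMC}$$
This function integrates to one. Since $|r|\le M\ell/2$, both numerators are at least $1/2$.

**Theorem 1.** *The two-gradient scheme (ELMC) is exact on $\mathcal F_M$. Under parts (a) and (b) of Assumption 1.1, its kernel $Q$ satisfies*
$$\operatorname{gap}(Q)\ge c\,m\ell^2/d.$$

For $\ell=M^{-1/2}$ the gap is at least $c/(\kappa d)$. This is the order obtained for random walk Metropolis using function values [ALPW24].

**Remark 1.** As $\ell\to0$ with $x$ fixed, $\mathbb E[T\mid u]=-\ell^2u\cdot\nabla f(x)/12+\mathcal O(\ell^3)$ and $\mathbb E[T^2\mid u]=\ell^2/6+\mathcal O(\ell^3)$. Hence, for smooth $\varphi$,
$$Q\varphi(x)=\varphi(x)+\frac{\ell^2}{12d}\mathcal A\varphi(x)+\mathcal O(\ell^3).$$
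Thus (ELMC) discretizes the overdamped Langevin diffusion with step-size $\ell^2/(12d)$.

The randomly placed interval and the level $E$ come from slice sampling [Nea03], applied here to a linear model of $f$. The Barker proposal [LZ22] also uses the gradient to skew an increment. Our skew is chosen so that the error of the linear model cancels on integration by parts.

## 3 Results for the Underdamped Scheme

Repeating (ELMC) moves the chain diffusively. A gap that grows like $k^2$ requires momentum.

### 3.1 Construction and Spectral Gap

Set
$$R^2=32(d+\log\kappa),\qquad \eta=\frac1{4MR^2}.$$
We use states $y=(x,z,w)\in\mathbb R^{3d}$. Let $\mu$ be the law of $(X,X+\sqrt\eta V,W)$, where $X\sim\pi$ and $V,W\sim\mathcal N(0,I_d)$ are independent. Define
$$\xi=\frac{x-z+\eta\nabla f(z)}{\sqrt\eta},\qquad r=\sqrt\eta\,\big(\nabla f(x)-\nabla f(z)\big),$$
$$G=\big\{\sqrt\eta\,|\nabla f(z)|\le1,\ \ |\xi|^2+|w|^2<R^2\big\}.$$
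On $G$ we have
$$|x-z|\le2R\sqrt\eta=M^{-1/2},\qquad |r|\le\frac1{2R}. \tag{2}$$

The following two maps fix $z$ and preserve $G$. Both are the identity outside $G$.

* The *rotation* $\Phi_t$ sends $(\xi,w)$ to $(\xi\cos t+w\sin t,\ w\cos t-\xi\sin t)$.
* The *kick* $J$ changes only the component of $w$ along $r$, and does nothing if $r=0$. Write $w=w_\perp+v\,r/|r|$ and $L^2=R^2-|\xi|^2-|w_\perp|^2$. Let $\gamma_L$ be the standard Gaussian law conditioned on $(-L,L)$. The kick applies to $v$ the increasing map that sends $\gamma_L(dv)$ to $(1-|r|v)\gamma_L(dv)$. The latter is a probability measure by (2).

The chain also carries a phase $s\in(0,\varpi]$. One step is
$$\begin{aligned}
&\text{1. If }s<\varpi,\text{ set }y\leftarrow J(y).\ \text{ If }s=\varpi,\text{ reflect }z\leftarrow2x-z\text{ and set }s\leftarrow0.\\
&\text{2. Draw }E\sim\mathrm{Exp}(1),\text{ put }t=\min\{E,\varpi-s\},\text{ and set }y\leftarrow\Phi_t(y),\ s\leftarrow s+t.
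\end{aligned}\tag{EULMC}$$
If $\nabla f(z)$ is stored, a step needs at most one new gradient. Let
$$\lambda=\frac{\mathrm{Leb}_{(0,\varpi)}+\delta_\varpi}{1+\varpi}.$$

For $k\ge2$, define a $k$-gradient scheme on $\mathbb R^d$, with kernel $P_k$, as follows.

* With probability $1/2$, take one step of (ELMC) with $\ell=M^{-1/2}$.
* Otherwise, independently draw $z\sim\mathcal N(x,\eta I_d)$, $w\sim\mathcal N(0,I_d)$, $s\sim\lambda$, and $j$ uniform on $\{1,\dots,k-1\}$. Evaluate $\nabla f(z)$, take $j$ steps of (EULMC), and output the position.

**Theorem 2.** *For every $f\in\mathcal F_M$, the chain (EULMC) preserves $\lambda\otimes\mu$, and $P_k$ preserves $\pi$. Under Assumption 1.1,*
$$\operatorname{gap}(P_k)\ge c\min\Big\{1,\frac{k^2}{\kappa(d+\log\kappa)}\Big\}\qquad\text{for all }k\ge2.$$

**Remark 2.** In the absence of kicks, a rotation by $\varpi$ on $G$ followed by a reflection is a leapfrog step of length $2\sqrt\eta$, with velocity $(z-x)/\sqrt\eta$. We take this combination of reflection and half-turn from the proximal bouncy particle sampler [CCLZ26a], which builds on [LST21, BGKR20].

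The implementation in [CCLZ26a] uses a conditional sampler and truncates the bounce rate, and its guarantee is approximate. Our scheme uses no conditional sampler. Restricting the motion to $G$ introduces no bias, and the phase law $\lambda$ lets us stop after a fixed number of evaluations without bias. We also use small kicks in place of bounces; exact processes with small velocity jumps appear in [MRZ23].

### 3.2 Ergodicity and CLT with Constant Step-size

Write $\pi_n(\varphi)=n^{-1}\sum_{i=0}^{n-1}\varphi(x_i)$.

**Theorem 3.** *Suppose Assumption 1.1 holds. Let $(x_i)$ be the chain with kernel $P=Q$ or $P=P_k$, and put $g=\operatorname{gap}(P)$.*

*(i) For every $x$, $P^n(x,\cdot)\to\pi$ in total variation.*

*(ii) For every nonconstant $\varphi\in L^2(\pi)$ and every starting point,*
$$\sqrt n\,\big(\pi_n(\varphi)-\pi(\varphi)\big)\xrightarrow{d}\mathcal N(0,\sigma_\varphi^2),\qquad 0<\sigma_\varphi^2\le\frac2g\operatorname{Var}_\pi\varphi.$$

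*(iii) If $x_0\sim\pi$, then $\mathbb E\big(\pi_n(\varphi)-\pi(\varphi)\big)^2\le\frac{12}{ng}\operatorname{Var}_\pi\varphi$ for all $n$.*

**Remark 3.** By (ii), Student's interval formed from two or more independent runs has asymptotically correct coverage for (1). If $\kappa\le e^d$, the choice $k=\lceil\sqrt{\kappa d}\,\rceil+1$ gives $g\ge c$. By (iii), the stationary chain then reaches mean squared error $\epsilon^2\operatorname{Var}_\pi\varphi$ with $\mathcal O(\sqrt{\kappa d}/\epsilon^2)$ gradient evaluations.

## 4 Lower Bounds and Optimality

An exact scheme must respond to any change of $f$, including a change that it can detect only on a thin shell. This limits how far it can move between evaluations.

**Theorem 4.** *Let $f\in\mathcal F_M$ and $\rho>0$. Suppose a scheme is exact for all potentials $f+\psi$ with $\psi\in\mathcal C_c^2(\mathbb R^d)$ and $-\rho I_d\preceq D^2\psi\preceq\rho I_d$. Run it on $f$ with input $X\sim\pi$, and let $Y$ be the output. Then, for every integer $K\ge1$ and every $t>0$,*
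$$\mathbb P\big(|Y-X|\ge(2K+2)t,\ N\le K\big)\le2e^{-\rho t^2/6}.$$
*In particular, a $k$-gradient scheme satisfies $\mathbb E|Y-X|^2\le48(k+1)^2/\rho$.*

With a single evaluation, the chain cannot move at all.

**Proposition 4.1.** *Let $m<M$ and $f_\theta(x)=\frac{m+M}4|x|^2+\theta\cdot x$. If a one-gradient scheme is exact on $\mathcal F_{m,M}$, then $P_{f_\theta}(x,\cdot)=\delta_x$ for almost every $(\theta,x)$.*

This proposition uses the fact that the scheme has no prior bound on the gradient, such as a known minimizer would provide. It does not apply to (EULMC), which carries a stored gradient between steps.

Combining these bounds with Theorem 2 gives our main result.

**Theorem 5.** *Let $2\le\kappa\le e^d$, and define*
$$\mathsf G_k=\sup\ \inf_{f\in\mathcal F_{m,M}}\operatorname{gap}(P_f),$$
*where the supremum is over all $k$-gradient schemes that are exact on $\mathcal F_M$. Then $\mathsf G_1=0$, and for every $k\ge2$,*
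$$c\min\Big\{1,\frac{k^2}{\kappa d}\Big\}\le\mathsf G_k\le C\min\Big\{1,\frac{k^2}{\kappa d}\Big\}.$$
*If exactness is required only on $\mathcal F_{m,M}$, the supremum is still zero for $k=1$, and is at most $Ck^2/d$ for every $k$.*

The cost in Remark 3 is also optimal, even when the number of evaluations is random.

**Theorem 6.** *Let $\kappa\ge2$, $0<\epsilon\le1/4$, $d\ge\epsilon^{-2}$, $k\ge1$ and $f=m|x|^2/2$. Let $(x_i)$ be a stationary sequence with marginal $\pi$. Suppose that, for each $j\ge1$, the pair $(x_0,x_j)$ has the law of the input and output of a scheme that is exact on $\mathcal F_M$ and has $\mathbb EN\le k(j+1)$. If*
$$\mathbb E\big(\pi_n(\varphi)-\pi(\varphi)\big)^2\le\epsilon^2\operatorname{Var}_\pi\varphi$$
*for all quadratic monomials $\varphi$, then $nk\ge c\sqrt{\kappa d}/\epsilon^2$.*

**Remark 4.** The hypothesis holds for any exact chain on $\mathbb R^d$ that makes at most $k$ evaluations per step on average. It also holds for chains with auxiliary variables, provided their stationary conditional law can be sampled with $k$ evaluations. This includes the bouncy particle and zigzag samplers, simulated by thinning and observed on a time grid.

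## 5 Discussion

Two gradient evaluations per step, the budget of the randomized midpoint method, are necessary and sufficient for bias-free inference in our model. With that budget, an effective sample costs $\kappa d$ evaluations in order. Longer steps reduce the cost to $\sqrt{\kappa d}$ and no further. The comparison with the $d^{o(1)}$ cost of approximate sampling shows that the polynomial dependence on dimension comes from requiring exactness with gradients alone.

Three questions remain open. First, the factor $\kappa$ in our lower bounds uses exactness on nonconvex potentials, which our schemes possess. For schemes exact only on $\mathcal F_{m,M}$, we determine the dependence on $k$ and $d$ at fixed $\kappa$, but not the dependence on $\kappa$. Second, when $\kappa>e^d$, our bounds on the gap differ by a factor of order at most $(\log\kappa)/d$. Third, our quantitative bounds are in $L^2$, and we do not determine the optimal burn-in from a cold start.

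## 6 Additional Notations

We use the following standard facts [BGL14]. A law with a $\beta$-strongly convex potential satisfies the Poincaré inequality with constant $1/\beta$. When $\beta=1$, it also satisfies:

* the concentration bound $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/2}$ for $1$-Lipschitz $F$;
* Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$, and hence $W_2^2\le2\chi^2$.

These facts also hold for a Gaussian conditioned on an interval. On the line, the increasing map is optimal for $W_2$.

For a random variable $F$ defined jointly with $Z$, we write $\|F\|_*^2=\mathbb E\operatorname{Var}(F\mid Z)$. Then $\|\cdot\|_*$ is a seminorm.

## 7 Proofs for Section 2

Put $h=\ell^2/d$, and define
$$q(y)=\frac{\mathbf 1\{0<|y|\le\ell/2\}}{\ell\,|S^{d-1}|\,|y|^{d-1}}.$$
Fix $x,u$ and $0<t\le\ell/2$. We have $t\le(1-\alpha)\ell$ with probability at least $1/2$, and always $bt\le tu\cdot\nabla f(x)+1/4$. On $[-A,B]$ the density of $T$ is at least $1/(2\ell)$. Since $4e^{1/4}<6$,
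$$Q(x,x+dy)\ge\tfrac16e^{-(y\cdot\nabla f(x))_+}q(y)\,dy. \tag{3}$$

**Lemma 1.** *Let $f\in\mathcal F_M$. For each $\varphi\in L^2(\pi)$ there is a locally Lipschitz $\tilde\varphi$ with*
$$\|\varphi-\tilde\varphi\|^2+h\|\nabla\tilde\varphi\|^2\le C\mathcal E_Q(\varphi).$$

*Proof.* Let $\nu(x)$ be the projection of $\sqrt h\nabla f(x)$ onto the closed unit ball. It is $M\sqrt h$-Lipschitz. Let $\zeta$ be the symmetric tent function of height one on $[1/4,1/2]$. Define
$$\omega(x,y)=\min\Big\{1,\Big(1-|\nu(x)|-\frac{\nu(x)\cdot y}{\sqrt h}\Big)_+\Big\},\qquad K(x,x+y)=\zeta(|y|/\ell)\,\omega(x,y)\,q(y).$$
The kernel $K$ is Lipschitz and has three further properties.

First, $y\cdot\nabla f(x)\le1$ wherever $\omega>0$. This is immediate if $|\nu(x)|<1$. If $|\nu(x)|=1$, then $\omega>0$ forces $y\cdot\nabla f(x)<0$. By (3),
$$K(x,x+y)\,dy\le\mathbf 1_{\{K>0\}}\,q(y)\,dy\le6e\,Q(x,x+dy). \tag{4}$$

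Second, $\bar K(x):=\int K(x,x')\,dx'\ge c$. To see this, note that $\mathbb Eu_1^2=1/d$ and $\mathbb Eu_1^4\le3/d^2$. The Paley–Zygmund inequality and symmetry give $\nu\cdot u\le-|\nu|/(2\sqrt d)$ with probability at least $3/32$. For such $u$ and $y=tu$ with $t\ge\ell/4$, we have $\omega\ge1/8$.

Third, differentiate $K(x,x')$ in $x$ along a unit vector $v$, with $x'$ fixed. Write $y=x'-x$ and $u=y/|y|$. The radial factor $\zeta q$ has derivative at most $8d|v\cdot u|q/\ell$ in absolute value. The factor $\omega$ has derivative at most $h^{-1/2}+M(\sqrt h+\ell)\le3h^{-1/2}$. Thus, almost everywhere,
$$|\partial_vK|\le Ch^{-1/2}\big(1+\sqrt d\,|v\cdot u|\big)\,q\,\mathbf 1_{\{K>0\}}. \tag{5}$$

Now set
$$\tilde\varphi(x)=\frac1{\bar K(x)}\int K(x,x')\varphi(x')\,dx',\qquad D(x)^2=\int(\varphi(x')-\varphi(x))^2Q(x,dx').$$
The function $\tilde\varphi$ is locally Lipschitz, and (4) gives $|\tilde\varphi-\varphi|\le CD$. For almost every $x$,
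$$\partial_v\tilde\varphi(x)=\frac1{\bar K(x)}\int\partial_vK(x,x')\big(\varphi(x')-\tilde\varphi(x)\big)dx'.$$
Apply Cauchy–Schwarz with (4), (5) and $\mathbb E(v\cdot u)^2=1/d$. This gives $|\partial_v\tilde\varphi|\le Ch^{-1/2}D$ for every unit $v$, so the same bound holds for $|\nabla\tilde\varphi|$. Finally, $\|D\|^2=2\mathcal E_Q(\varphi)$. ∎

*Proof of Theorem 1.* Let $x\sim\pi$ and condition on $u$. Put $s=(\alpha-\frac12)\ell$, so that $x=z+su$, and put $H=bs+E$. Note that $b$ depends only on $(u,z)$. The triple $(z,s,H)$ has density proportional to
$$e^{-f(z+su)}e^{-(H-bs)}\,\mathbf 1\{|s|\le\ell/2,\ bs\le H\}.$$
Given $(u,z,H)$, the variable $s$ therefore lies in an interval $[s_-,s_+]$ and has density $p(s)\propto e^{-f(z+su)+bs}$ there. Moreover,
$$A=s-s_-,\qquad B=s_+-s,\qquad p'(s)=-rp(s).$$
Hence the conditional density of $s+T$ at $t$ is
$$\frac1{s_+-s_-}\left[\int_{s_-}^t\big((s-s_-)p(s)\big)'ds-\int_t^{s_+}\big((s_+-s)p(s)\big)'ds\right]=p(t).$$
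So $x'=z+(s+T)u$ has the same law as $x$.

For the gap, use Lemma 1, the Poincaré inequality and $mh\le1$:
$$\operatorname{Var}_\pi\varphi\le2\|\varphi-\tilde\varphi\|^2+\frac2m\|\nabla\tilde\varphi\|^2\le\frac C{mh}\mathcal E_Q(\varphi).\qquad∎$$

## 8 Proofs for Section 3

### 8.1 Exactness

A *half-turn* starts at phase $0$ and follows the rotation until phase $\varpi$. It is kicked at the points of an independent Poisson process of rate one. This is the motion of (EULMC) between two reflections.

**Lemma 2.** *Let $f\in\mathcal F_M$. Then (EULMC) preserves $\lambda\otimes\mu$. A half-turn started from $\mu$ has law $\mu$ at every fixed phase.*

*Proof.* In the coordinates $(z,\xi,w)$, the density of $\mu$ has the form
$$p=p_0(z)\exp\Big(-\tfrac12|\xi|^2-\tfrac12|w|^2-g_z(\xi)\Big), \tag{6}$$
where
$$g_z(\xi)=f\big(z-\eta\nabla f(z)+\sqrt\eta\,\xi\big)-\sqrt\eta\,\nabla f(z)\cdot\xi,\qquad\nabla g_z=r.$$
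Given $(x,z,w_\perp)$ and the event $G$, the component $v$ has law $\gamma_L$. So $\mu J$ has density $(1-r\cdot w)p$ on $G$.

The rotation preserves $G$, Lebesgue measure and $|\xi|^2+|w|^2$. Therefore, on $G$,
$$\frac d{dt}\big[e^{-t}p\circ\Phi_{-t}\big]=-e^{-t}\big[(1-r\cdot w)p\big]\circ\Phi_{-t}.$$
Integrating gives
$$\mu=e^{-s}\mu\Phi_s+\int_0^se^{-t}\mu J\Phi_t\,dt. \tag{7}$$
Here maps act on measures by push-forward, from left to right. Outside $G$ the identity is trivial.

Take one step from $(\mathrm{Leb}+\delta_\varpi)\otimes\mu$. The reflection preserves $\mu$. The density of the mass arriving at a phase $s<\varpi$ is the right side of (7): the first term comes from the atom, and the second comes from earlier phases. The mass arriving at the atom is the right side of (7) with $s=\varpi$. This proves invariance.

Finally, let $\mu_s$ be the law of the half-turn at phase $s$. Conditioning on the last kick gives
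$$\mu_s=e^{-s}\mu\Phi_s+\int_0^se^{-t}\mu_{s-t}J\Phi_t\,dt.$$
Subtract (7) and apply Gronwall's inequality in total variation to obtain $\mu_s=\mu$. ∎

Lemma 2 and Theorem 1 show that $P_k$ preserves $\pi$.

### 8.2 An Estimate for One Half-Turn

For the rest of this section, Assumption 1.1 is in force. Since $m\eta=1/(4\kappa R^2)$ and $R^2\ge32\log\kappa$,
$$R^2e^{-R^2/8}\le Cm\eta. \tag{8}$$

We first control the region where the gradient is large, using an Agmon-type weight.

**Lemma 3.** *For $v\in\mathcal C_c^1(\mathbb R^d)$,*
$$\int_{\{|\nabla f|>R\sqrt M\}}v^2\,d\pi\le40\eta\|\nabla v\|^2+e^{-R^2/8}\|v\|^2.$$

*Proof.* Put $\varrho=|\nabla f|/\sqrt M$, a $\sqrt M$-Lipschitz function. For compactly supported Lipschitz $F$, integration by parts gives
$$\int|\nabla f|^2F^2\,d\pi=\int(F^2\Delta f+2F\nabla F\cdot\nabla f)\,d\pi.$$
By Young's inequality and $\Delta f\le Md$,
$$\int(\varrho^2-2d)F^2\,d\pi\le\frac4M\|\nabla F\|^2.$$
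Take $F=\chi v$ with $\chi=\exp(-R(R-\varrho)_+/8)$. Since $|\nabla\chi|\le R\sqrt M\chi/8$ and $2d\le R^2/16$,
$$\int\Big(\varrho^2-\frac{3R^2}{16}\Big)\chi^2v^2\,d\pi\le\frac8M\|\nabla v\|^2.$$
The integrand is at least $\frac{13}{16}R^2v^2$ where $\varrho>R$. It is nonnegative where $\varrho\ge R/2$. Elsewhere it is at least $-\frac3{16}R^2e^{-R^2/8}v^2$. Rearranging proves the claim. ∎

The next lemma uses the standard test function of hypocoercivity, velocity times the gradient of a solution to the Poisson equation [DMS15, CLW23]. A related half-turn estimate, also reduced to affine functions, is used in [CCLZ26a].

**Lemma 4.** *Let $\psi\in\mathcal C_c^\infty(\mathbb R^d)$ and $\varphi=-\mathcal A\psi$, with $\|\varphi\|=1$. Define*
$$\Gamma(x,z)=\frac{(z-x)\cdot\nabla\psi(x)}\eta,\qquad\bar\varphi(z)=\mathbb E_\mu[\varphi(X)\mid Z=z].$$
*Run a half-turn from $(X,Z,W)\sim\mu$, let $X'$ be its final position, and put $S=\Gamma(X,Z)+\Gamma(X',Z)$. Then*
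$$\|\Gamma\|^2\le\frac1{m\eta},\qquad\mathbb E[S\mid Z]=2\bar\varphi(Z),\qquad\|S\|\le C.$$

*Proof.* Integration by parts gives Bochner's identity,
$$\|\mathcal A\psi\|^2=\|D^2\psi\|^2+\int\nabla\psi\cdot D^2f\,\nabla\psi\,d\pi.$$
Also, $\|\nabla\psi\|^2=\langle\varphi,\psi-\pi(\psi)\rangle_\pi\le\|\nabla\psi\|/\sqrt m$. Since $0\preceq D^2f\preceq MI_d$, we obtain
$$\|D^2\psi\|\le1,\qquad\|D^2f\,\nabla\psi\|^2\le M,\qquad\|\nabla\psi\|^2\le1/m. \tag{9}$$
The first claim follows from $\|\Gamma\|^2=\|\nabla\psi\|^2/\eta$.

Given $Z=z$, the law of $X$ has potential $f(x)+|x-z|^2/(2\eta)$. Integration by parts under this law gives $\mathbb E[\mathcal A\psi(X)+\Gamma(X,Z)\mid Z]=0$. By Lemma 2, $(X',Z)$ has the same law as $(X,Z)$. This proves the second claim.

It remains to bound $\|S\|$.

*Reduction to a linear function.* The conditional potential is $1/\eta$-strongly convex, so
$$\|F(X,Z)\|_*^2\le\eta\|\nabla_xF\|^2. \tag{10}$$
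Let $a=\mathbb E[\nabla\psi(X)\mid Z]$. By (9) and (10),
$$\|a\|^2\le1/m,\qquad\|\nabla\psi(X)-a\|^2\le\eta.$$
Put $\Gamma_1=(z-x)\cdot(\nabla\psi(x)-a)/\eta$. Then
$$\eta\nabla_x\Gamma_1=-(\nabla\psi-a)+D^2\psi\,(z-x).$$
Each term on the right has squared $L^2$ norm at most $\eta$, because $Z-X=\sqrt\eta V$ is independent of $X$. Hence $\|\Gamma_1\|_*\le2$.

The difference $\Gamma-\Gamma_1$ equals $-a\cdot\xi/\sqrt\eta$ plus a function of $z$. Let $\xi,\xi'$ be the initial and final values in the half-turn, and put $U=a\cdot(\xi+\xi')$. Then
$$\|S\|\le2\|\bar\varphi\|+\|S\|_*\le6+\eta^{-1/2}\|U\|_*.$$
With $\Omega=\{\sqrt\eta\,|\nabla f(Z)|\le1\}$, we have
$$\|U\|_*^2\le\mathbb E[\operatorname{Var}(U\mid Z);\Omega^c]+\mathbb E[U^2;\Omega\setminus G]+\mathbb E[U^2;G].$$
We show that each of the three terms is at most $C\eta$.

*The term on $\Omega^c$.* Here $\xi'=\xi$, so the conditional Poincaré inequality gives $\operatorname{Var}(U\mid Z)\le4|a|^2$. By Jensen's inequality, the term is at most $4\,\mathbb E[|\nabla\psi(X)|^2;\Omega^c]$.

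On $\Omega^c$ we have $|\nabla f(Z)|>2R\sqrt M$. Therefore either $|\nabla f(X)|>R\sqrt M$ or $|V|>R$. For the first event, apply Lemma 3 to each $\partial_i\psi$. The second event is independent of $X$ and has probability at most $e^{-R^2/8}$. By (8) and (9), the total is at most $C\eta$.

*The term on $\Omega\setminus G$.* Put $\Theta=|(\xi,W)|$. On this event $\Theta\ge R$ and $|U|\le2|a|\Theta$.

Condition on a value of $Z$ for which $\Omega$ holds. By (6), the pair $(\xi,W)$ has a $1$-strongly convex potential $\mathcal V$ on $\mathbb R^{2d}$, with $|\nabla\mathcal V(0)|\le M\eta\le1$. Integration by parts gives, conditionally,
$$2d=\mathbb E\big[(\xi,W)\cdot\nabla\mathcal V\big]\ge\mathbb E[\Theta^2-\Theta]\ge\tfrac12(\mathbb E\Theta^2-1).$$
Thus the conditional mean of $\Theta$ is at most $R/2$. Concentration gives $\mathbb P(\Theta\ge t\mid Z)\le e^{-t^2/8}$ for $t\ge R$, and so
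$$\mathbb E[\Theta^2;\Theta\ge R\mid Z]\le(R^2+8)e^{-R^2/8}.$$
By (8) and $\|a\|^2\le1/m$, this term is at most $C\eta$.

*The term on $G$.* Suppose the kicks occur at phases $t_j$ and change $w$ by $\Delta w_j$. A rotation by $\varpi$ negates $\xi$, so
$$U=\sum_j\sin(\varpi-t_j)\,a\cdot\Delta w_j.$$
Let $F(y)=|a\cdot\Delta w|$ for a kick applied at $y$. Split $\sum_jF(y_{t_j-})$ into a compensated Poisson integral and its compensator. The state has law $\mu$ at each fixed phase, so
$$\mathbb E[U^2;G]\le2(\varpi+\varpi^2)\,\mu(F^2).$$

The kick is parallel to $r$. Conditionally on $(x,z,w_\perp)$ and $G$, Talagrand's inequality bounds its mean squared length by
$$W_2^2\big(\gamma_L,(1-|r|v)\gamma_L\big)\le2|r|^2\int v^2\,d\gamma_L\le2|r|^2.$$
Hence $\mu(F^2)\le2\,\mathbb E[(a\cdot r)^2;G]$. Since $|r|\le1$ on $G$ and $\|a-\nabla\psi(X)\|^2\le\eta$, it suffices to prove
$$\mathbb E\big[(\nabla\psi(X)\cdot r)^2;G\big]\le C\eta. \tag{11}$$

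Let $X_t=X+t(Z-X)$ and $\Psi=M^{-1/2}|D^2f\,\nabla\psi|+|D^2\psi|$. By (9), $\pi(\Psi^2)\le4$. On $G$, the bound (2) gives
$$|\nabla\psi(X)-\nabla\psi(X_t)|\le M^{-1/2}\int_0^1|D^2\psi(X_s)|\,ds,$$
and therefore
$$|\nabla\psi(X)\cdot r|\le\sqrt{\eta/M}\int_0^1|D^2f(X_t)\nabla\psi(X)|\,dt\le\sqrt\eta\int_0^1\Psi(X_t)\,dt.$$
By convexity of $f$, the density of $X_t$ at a point $x$ is
$$\mathbb E\,\pi(x-t\sqrt\eta V)\le\pi(x)\,\mathbb Ee^{t\sqrt\eta\,\nabla f(x)\cdot V}\le\pi(x)\,e^{\eta|\nabla f(x)|^2/2}.$$
On $G$ we have $\sqrt\eta\,|\nabla f(X_t)|\le2$. So $\mathbb E[\Psi(X_t)^2;G]\le4e^2$, which proves (11). ∎

### 8.3 Proof of Theorem 2

Exactness was proved in Section 8.1. We now bound the gap.

*A dense class.* The functions $\mathcal A\psi$ with $\psi\in\mathcal C_c^\infty$ are dense in the mean-zero subspace of $L^2(\pi)$. Indeed, suppose $F$ is orthogonal to all of them. Then $\Delta(F\pi)=-\operatorname{div}(F\pi\nabla f)$, so $F\in H^1_{\rm loc}$ and $\int\nabla F\cdot\nabla\psi\,d\pi=0$ for all $\psi$. Testing with $\chi^2F$ gives $\|\chi\nabla F\|\le2\|F\nabla\chi\|$ for every cutoff $\chi$. Hence $F$ is constant.

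Since $\mathcal E_{P_k}$ is continuous on $L^2(\pi)$, we may take $\varphi$ as in Lemma 4.

*Quantities controlled by the Dirichlet form.* Let $(s_i,x_i,z_i,w_i)_{i\in\mathbb Z}$ be the two-sided stationary chain (EULMC) with marginal $\lambda\otimes\mu$. Put $n=k-1$, and define
$$\delta=\|\varphi(X)\|_*,\qquad\Delta_j=\|\varphi(x_j)-\varphi(x_0)\|,\qquad\Delta_{\max}=\max_{1\le j\le n}\Delta_j.$$
Since $\eta\le1/(Md)$, Lemma 1 and (10) give $\delta^2\le C\mathcal E_Q(\varphi)$.

Stationarity gives $\Delta_j\le\Delta_i+\Delta_{|j-i|}$. Squaring and averaging over $1\le i\le n$ yields $\Delta_{\max}^2\le\frac6n\sum_{i=1}^n\Delta_i^2$. Therefore
$$\mathcal E_{P_k}(\varphi)=\frac12\mathcal E_Q(\varphi)+\frac1{4n}\sum_{i=1}^n\Delta_i^2\ge c\,(\delta+\Delta_{\max})^2. \tag{12}$$

*A telescoping sum.* Call $i$ a reflection time if $s_i=\varpi$. This has probability $p_*=1/(1+\varpi)$, and such times occur infinitely often in both directions. Let
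$$H_i=\Gamma(x_j,z_j),\quad\text{where $j$ is the last reflection time with }j\le i,$$
and put $D_i=H_i-H_{i-1}$.

Given $s_j=\varpi$, the state at time $j$ has law $\mu$ and is independent of the later phases. Summing over the possible values of $j$ shows that
$$\|H_i\|=\|\Gamma\|\le(m\eta)^{-1/2}.$$

The increment $D_i$ vanishes unless $i$ is a reflection time. Reflection changes the sign of $\Gamma$. So at a reflection time, $D_i$ is the variable $S$ of the half-turn that has just ended.

Given $s_0=\varpi$, that half-turn is distributed as one started from $\mu$. To see this, decompose according to the previous reflection time $-j$, shift time by $j$, and sum over $j\ge1$. The result is the law of the half-turn beginning at time $0$. Lemma 4 now gives $\|D_0\|\le C$. Using $\|\bar\varphi\|^2=1-\delta^2$, it also gives
$$\mathbb E[\varphi(x_0)D_0]=p_*\Big(2\|\bar\varphi\|^2+\mathbb E\big[(\varphi(X')-\bar\varphi(Z))S\big]\Big)\ge2p_*-C\delta.$$
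By stationarity and Cauchy–Schwarz,
$$\mathbb E[\varphi(x_0)D_i]\ge2p_*-C\delta-C\Delta_{\max}\qquad(1\le i\le n).$$

On the other hand, $\mathbb E[\varphi(x_0)H_0]=\mathbb E[\varphi(x_n)H_n]$, so
$$\sum_{i=1}^n\mathbb E[\varphi(x_0)D_i]=\mathbb E\big[(\varphi(x_0)-\varphi(x_n))H_n\big]\le\frac{\Delta_{\max}}{\sqrt{m\eta}}.$$
Combining the last two displays gives
$$2p_*\le C\delta+C\Delta_{\max}+\frac{\Delta_{\max}}{n\sqrt{m\eta}}.$$
Thus $\delta+\Delta_{\max}\ge c\min\{1,n\sqrt{m\eta}\}$. Insert this into (12), and use $n\ge k/2$ and $m\eta=1/(128\kappa(d+\log\kappa))$. ∎

### 8.4 Proof of Theorem 3

(i) By (3), $P(x,\cdot)$ dominates a measure with positive density on a ball of fixed radius about $x$. The chain is therefore $\pi$-irreducible and aperiodic. Such a chain with invariant probability $\pi$ converges in total variation from $\pi$-almost every point [RR04, Theorem 4]. Hence it converges from every absolutely continuous initial law.

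Each $Q(x,\cdot)$ is absolutely continuous, and invariance of $\pi$ implies that $P$ preserves absolute continuity. So the singular part of $P^n(x,\cdot)$ has mass at most $2^{-n}$. This gives convergence from every $x$.

(ii) Assume $\pi(\varphi)=0$. By the Lax–Milgram theorem, there is a mean-zero $F$ with $(I-P)F=\varphi$ and $\|F\|\le\|\varphi\|/g$. Then
$$\sum_{i=0}^{n-1}\varphi(x_i)=\sum_{i=1}^n\big(F(x_i)-PF(x_{i-1})\big)+F(x_0)-F(x_n). \tag{13}$$
When $x_0\sim\pi$, the summands on the right are stationary ergodic martingale differences. Their variance is
$$\sigma_\varphi^2=\|F\|^2-\|PF\|^2=2\langle F,\varphi\rangle_\pi-\|\varphi\|^2\le2\|\varphi\|^2/g.$$
The martingale CLT proves the claim in stationarity. For any other starting point, discard the first $j$ terms, apply (i), and let $j\to\infty$.

If $\sigma_\varphi=0$, then (3) gives $F(x')=PF(x)$ for almost all pairs with $|x-x'|<\ell/2$. Then $F$ is constant, and so $\varphi=0$.

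(iii) The bound is trivial if $ng\le1$. Otherwise (13) gives
$$\|\pi_n(\varphi)\|\le\Big(\sqrt{\tfrac2{ng}}+\tfrac2{ng}\Big)\|\varphi\|\le\frac{2+\sqrt2}{\sqrt{ng}}\|\varphi\|.\qquad∎$$

## 9 Proofs for Section 4

*Proof of Theorem 4.* Fix a cube $B$ of diameter at most $t$, and a point $o\in B$. For $1\le j\le2K$, consider the disjoint shells
$$S_j=\{x:\ jt<|x-o|<(j+1)t\}.$$
Let $\chi(s)=1-10s^3+15s^4-6s^5$ on $[0,1]$, extended by $1$ to the left and by $0$ to the right. This function is $\mathcal C^2$, with $|\chi'|\le2$ and $|\chi''|\le6$. Put $\delta=\rho t^2/6$ and
$$\psi_j(x)=\delta\,\chi\big(|x-o|/t-j\big).$$
The Hessian eigenvalues of $\psi_j$ are $\delta\chi''/t^2$ and $\delta\chi'/(t|x-o|)$. Both are at most $\rho$ in absolute value, so the scheme is exact for $f+\psi_j$. Since $\psi_j=\delta$ on $B$, exactness reads
$$\int e^{-\psi_j(x)}P_{f+\psi_j}(x,B)\,\pi(dx)=e^{-\delta}\pi(B).$$

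The gradients of $f$ and $f+\psi_j$ agree outside $S_j$. A run on $f$ that makes no evaluation in $S_j$ is thus also a run on $f+\psi_j$ with the same seed. Also, $\psi_j(x)=0$ when $|x-o|\ge(2K+1)t$. For the run on $f$, we conclude that
$$\mathbb P\big(|X-o|\ge(2K+1)t,\ Y\in B,\ \text{no evaluation in }S_j\big)\le e^{-\delta}\pi(B).$$

If $N\le K$, at least $K$ of the $2K$ shells contain no evaluation. Summing over $j$ and dividing by $K$ gives
$$\mathbb P\big(|X-Y|\ge(2K+2)t,\ Y\in B,\ N\le K\big)\le2e^{-\delta}\pi(B).$$
Sum over a partition of $\mathbb R^d$ into such cubes to obtain the first claim. Taking $K=k$ and integrating the tail gives $\mathbb E|Y-X|^2\le12(2k+2)^2/\rho$. ∎

*Proof of Proposition 4.1.* Put $\bar m=(m+M)/2$ and let $X\sim\mathcal N(0,I_d/\bar m)$. Let $Z$ be the evaluation point for input $X$, adding a dummy evaluation if none is made. The point $Z$ depends only on $X$ and the seed.

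Fix a bounded measurable $\varphi$. Let $Y(\theta)$ be the output when the answer is $\bar mZ+\theta$, and put $H(\theta)=\varphi(Y(\theta))-\varphi(X)$. If $\psi$ is a real trigonometric polynomial with sufficiently small Hessian, then $f_\theta+\psi\in\mathcal F_{m,M}$ for all $\theta$. Exactness gives
$$\mathbb E\big[e^{-\theta\cdot X-\psi(X)}H(\theta+\nabla\psi(Z))\big]=0. \tag{14}$$

For $\chi\in\mathcal C_c^\infty(\mathbb R^d)$, define the random function
$$F(b)=\int\chi(\theta-b)\,e^{-(\theta-b)\cdot X}H(\theta)\,d\theta.$$
It is smooth. Its derivatives up to order three are bounded, uniformly in $b$, by $C'e^{C'|X|}$, where $C'$ depends on $\chi$ and $\varphi$. Integrating (14) against $\chi(\theta)$ gives
$$\mathbb E\big[e^{-\psi(X)}F(\nabla\psi(Z))\big]=0.$$

Take $\psi=t_1\psi_1+t_2\psi_2+t_3\psi_3$ and differentiate once in each $t_j$ at zero:
$$\sum_{I\subseteq\{1,2,3\}}(-1)^{|I|}\,\mathbb E\Big[\prod_{j\notin I}\psi_j(X)\ D^{|I|}F(0)\big[\nabla\psi_j(Z):j\in I\big]\Big]=0.$$
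By trilinearity, this identity holds for complex exponentials. For a unit vector $v$, choose
$$\psi_1=e^{i\zeta\cdot x},\qquad\psi_2=e^{i(tv+\zeta')\cdot x},\qquad\psi_3=e^{-itv\cdot x}.$$
Divide by $t^2$ and let $t\to\infty$. Only the terms with $\{2,3\}\subseteq I$ survive, and they give
$$\mathbb E\big[e^{i\zeta\cdot X+i\zeta'\cdot Z}\,\partial_v^2F(0)\big]=i\zeta\cdot\mathbb E\big[e^{i(\zeta+\zeta')\cdot Z}\,\nabla\partial_v^2F(0)\big].$$
With $\zeta+\zeta'$ fixed, the left side is bounded in $\zeta$ and the right side is linear. So both vanish identically. Taking $\zeta'=0$ and summing over an orthonormal basis of vectors $v$, we obtain $\mathbb E[\Delta F(0)\mid X]=0$.

Put $\bar H(x,\theta)=P_{f_\theta}\varphi(x)-\varphi(x)$. We have shown that, for almost every $x$,
$$\int\Delta_\theta\big[\chi(\theta)e^{-\theta\cdot x}\big]\,\bar H(x,\theta)\,d\theta=0.$$
Let $\chi$ range over a countable dense family. Then $\bar H(x,\cdot)$ is bounded and weakly harmonic for almost every $x$. By Weyl's lemma and Liouville's theorem, it equals a constant $H_0(x)$ almost everywhere.

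Equation (14) with $\psi=0$ now gives $\mathbb E[e^{-\theta\cdot X}H_0(X)]=0$ for almost every $\theta$. Uniqueness of Laplace transforms implies $H_0=0$ almost everywhere. Thus $P_{f_\theta}\varphi(x)=\varphi(x)$ for almost every $(\theta,x)$. Applying this to the indicators of rational boxes finishes the proof. ∎

*Proof of Theorem 5.* The statements for $k=1$ follow from Proposition 4.1. The lower bound for $k\ge2$ follows from Theorem 2 and $\log\kappa\le d$.

For the upper bounds, sum the inequality defining the gap over the coordinate functions and apply Theorem 4:
$$\operatorname{gap}(P_f)\cdot\operatorname{tr}\operatorname{Cov}(\pi)\le\tfrac12\mathbb E|Y-X|^2\le\frac{24(k+1)^2}\rho.$$
If the scheme is exact on $\mathcal F_M$, take $f=m|x|^2/2$ and $\rho=M-m$. This gives
$$\operatorname{gap}(P_f)\le\frac{24(k+1)^2}{(\kappa-1)d}.$$
If it is exact only on $\mathcal F_{m,M}$, take $f=(m+M)|x|^2/4$ and $\rho=(M-m)/2$. This gives
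$$\operatorname{gap}(P_f)\le\frac{24(k+1)^2(\kappa+1)}{(\kappa-1)d}.$$
The claims follow because $\kappa\ge2$ and every gap is at most $2$. ∎

*Proof of Theorem 6.* Rescale so that $m=1$. Theorem 4 applies with $\rho=\kappa/2$. For a small constant $\beta>0$, take
$$K=\lceil k(j+1)/\beta\rceil,\qquad t^2=12\log(2/\beta)/\kappa.$$
Markov's inequality and Theorem 4 give $\mathbb P(|x_j-x_0|\ge(2K+2)t)\le2\beta$. Since $\mathbb E|x_j-x_0|^4\le48d^2$,
$$\mathbb E|x_j-x_0|^2\le C_\beta\frac{k^2(j+1)^2}\kappa+\sqrt{96\beta}\,d.$$
Fix $\beta=1/384$, so that the last term equals $d/2$. For a small enough constant $c_0$, it follows that
$$\mathbb E[x_0\cdot x_j]=d-\tfrac12\mathbb E|x_j-x_0|^2\ge d/2\qquad\text{for }0\le j<\tau:=\max\big\{1,\lfloor c_0\sqrt{\kappa d}/k\rfloor\big\}.$$

Now sum the mean squared errors over the $d^2$ entries of $xx^\top$. The sum equals
$$\frac1{n^2}\sum_{i,j=0}^{n-1}\mathbb E(x_i\cdot x_j)^2-d\ \ge\ \frac{d^2}4\min\Big\{1,\frac\tau n\Big\}-d.$$
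The variances of these entries sum to $d^2+d\le2d^2$. The hypothesis therefore gives
$$\min\{1,\tau/n\}\le8\epsilon^2+4/d\le12\epsilon^2<1.$$
Hence $n\ge\tau/(12\epsilon^2)$. Since $\tau\ge c_0\sqrt{\kappa d}/(2k)$, the theorem follows. ∎
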